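\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\dif}{\,\mathrm d}

\begin{document}
\begin{frontmatter}

\title{A Generalisation of Ville's Inequality to Distributional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ville's inequality and its recent extensions to moving boundaries need a lower bound that is known in advance and never violated. We remove both requirements. Our lower bounds restrict only the law of the supermartingale at each time, and can be any closed conditions that respect second-order stochastic dominance. For every such lower bound and every threshold curve we determine the worst-case crossing probability by a scalar recursion. It is realised by a greedy martingale, at all horizons simultaneously. The bound carries over to continuous time and to predictable clocks, and it contains the inequalities of Koolen, P\'erez-Ortiz and Lardy and of Wang, Koolen and Ramdas. We use it to obtain a one-sided law of the iterated logarithm from an improper mixture, which was left open, and to find the exact boundary-crossing constant for martingales with Gaussian-dominated marginals.
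\end{abstract}

\end{frontmatter}

\section{Introduction}
This article is about the lower bound in Ville's inequality. Let $(M_n)_{n\ge0}$ be a supermartingale for a filtration $(\cF_n)_{n\ge0}$, so that it is adapted, integrable and satisfies $\ex[M_{n+1}\mid\cF_n]\le M_n$. \citet{ville} showed that if $M$ is non-negative, then it reaches a level $C>0$ with probability at most $\ex[M_0]/C$. \citet{kpl} allow both the lower bound and the level to move.

\begin{theorem}[\citealp{kpl}]\label{thm:kpl}
Let $f$ and $g$ be non-decreasing with $-f(0)<g(0)$. If a supermartingale has $M_n\ge-f(n)$ for all $n$ and $\ex[M_0]=m\in[-f(0),g(0)]$, then
\begin{equation}\label{eq:kpl}
\pr\{\exists n: M_n\ge g(n)\}~\le~1-\frac{g(0)-m}{g(0)+f(0)}\prod_{n=1}^\infty\frac{g(n)+f(n-1)}{g(n)+f(n)},
\end{equation}
and some martingale attains equality.
\end{theorem}
The extremal martingale, which they call the \emph{floor hugger}, follows the curve $-f$ until it jumps to $g$.

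\paragraph{Generalisations}
The closest later result is by \citet[Theorem~3.1]{wkr}. They take a predictable non-decreasing debt $L_n$ with $M_n\ge-L_n$, and give the tight bound for thresholds that are a function of $L_n$. In another direction, \citet{dlp} account for the slack in the classic inequality by an identity. All these results assume a lower bound that holds surely.

An older literature uses information about the marginal laws instead. \citet{chow} and \citet{bm} treat moving thresholds using one expectation per time step. For a constant threshold, \citet{bd} and \citet{dg} find the worst case given the terminal law of a martingale, and \citet{hlost} consider several given marginals.

\paragraph{Our Question}
What replaces~\eqref{eq:kpl} if we only know that $M_n$ is \emph{unlikely} to be very low? It might undershoot $-f(n)$ by a small amount on average. Its negative part might have a bounded $p$-th or exponential moment. Or it might stay above a random variable $-F_n$ that we cannot observe, but whose law we know. In each case $M_n$ can be unbounded below given the past, so that no predictable lower bound exists.

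\paragraph{Improper Mixtures \& LIL}
Such processes occur in the application for which Theorem~\ref{thm:kpl} was designed. Building on \citet{squint}, \citet{kpl} prove a two-sided law of the iterated logarithm (LIL) by mixing exponential supermartingales against an improper prior. They point out that the one-sided mixture has no lower bound, and leave its analysis open.

\paragraph{Our contributions}
We answer the question for all of these conditions at once. Theorem~\ref{thm:main} gives the exact worst-case crossing probability under any closed constraints on the marginals that are monotone in second-order stochastic dominance. Theorem~\ref{thm:cont} transfers the bound to continuous time and predictable clocks. The inequalities of \citet{kpl} and \citet{wkr} are special cases, as are the martingale bounds of \citet{chow} and \citet{bd}. We then settle the one-sided improper mixture, and compute the sharp constant in the LIL under Gaussian bounds on the marginals alone.

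\section{Main Result}
Write $x^+=\max(x,0)$ and $x^-=(-x)^+$. For integrable $X$ and $Y$, second-order stochastic dominance $X\succeq Y$ means that
\[
\ex(x-X)^+~\le~\ex(x-Y)^+\qquad\text{for all }x\in\mathbb R .
\]
By Jensen's inequality it holds whenever $X\ge\ex[Y\mid\mathcal G]$ for some $\sigma$-field $\mathcal G$. A \emph{floor} is a set $\cL$ of integrable laws with the following two properties, where $X\in\cL$ means that the law of $X$ is in $\cL$.
\begin{enumerate}[(i)]
\item If $Y\in\cL$ and $X\succeq Y$, then $X\in\cL$.
\item If $X_j\in\cL$ and $X_j\to X$ in $L^1$, then $X\in\cL$.
\end{enumerate}
Each of the following conditions defines a floor: $X\ge c$ almost surely; $X\succeq Y$ for a given $Y$; and $\ex\psi(X)\le c$ for a given convex non-increasing $\psi$ \citep[see][Section~4.A]{ss}. Intersections of floors are floors.

We study supermartingales with $M_n\in\cL_n$ for all $n$. Since $M_n\succeq M_k$ for $k\ge n$, replacing $\cL_n$ by $\bigcap_{k\ge n}\cL_k$ does not change this class. So we may take the floors to be increasing. Also, if $\ex[M_0]\le m$, then the constant $m$ dominates each $M_n$ and must lie in each floor.

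Fix a non-decreasing $g$ and a number $m<g(0)$. For $1=q_{-1}\ge q_0\ge\dots\ge q_n>0$, let $H(q_0,\dots,q_n)$ be the law that puts mass $q_{k-1}-q_k$ at $g(k)$ for $0\le k\le n$, and the remaining mass $q_n$ at the point $b_n$ that makes its mean $m$:
\begin{equation}\label{eq:b}
q_nb_n+\sum_{k=0}^n(q_{k-1}-q_k)\,g(k)~=~m .
\end{equation}
Note that $b_n\le m<g(0)$. Starting from $s_{-1}=1$, put
\begin{equation}\label{eq:greedy}
s_n~=~\inf\bigl\{q\in(0,s_{n-1}] : H(s_0,\dots,s_{n-1},q)\in\cL_n\bigr\},
\end{equation}
with $s_n=0$ once $s_{n-1}=0$.

\begin{theorem}\label{thm:main}
Let $\cL_0\subseteq\cL_1\subseteq\cdots$ be floors, let $g$ be non-decreasing, and let the constant $m<g(0)$ belong to $\cL_0$.
\begin{enumerate}[(a)]
\item Every supermartingale with $\ex[M_0]\le m$ and $M_n\in\cL_n$ for all $n$ satisfies
\begin{equation}\label{eq:result}
\pr\{\exists k\le n: M_k\ge g(k)\}~\le~1-s_n\qquad\text{for all }n .
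\end{equation}
Hence it ever reaches $g$ with probability at most $1-\lim_ns_n$.
\item If all $s_n>0$, then a single martingale with mean $m$ and marginals in the floors gives equality in~\eqref{eq:result} for every $n$. In general, for each $\gamma\in(0,1)$ there is such a martingale for which the left-hand side equals $1-(s_n\vee\gamma)$ for every $n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:kpl} is the case $\cL_n=\{X:X\ge-f(n)\}$, see Example~\ref{ex:short}. Section~\ref{sec:tight} builds the extremal martingale, and Section~\ref{sec:ubd} shows that no supermartingale beats it. In Section~\ref{sec:cont} we solve~\eqref{eq:greedy} for several floors.

\subsection{Proof of Tightness (Theorem~\ref{thm:main}(b)) by Greedy Hugging}\label{sec:tight}
There is no longer a curve for the floor hugger of \citet{kpl} to follow. We therefore prescribe its jump time and let the martingale property determine the curve. Given a non-increasing sequence $(q_n)$ in $(0,1]$, draw $\sigma\in\{0,1,\dots,\infty\}$ with $\pr\{\sigma>n\}=q_n$ and set
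\begin{equation}\label{eq:hugger}
H_n=g(\sigma)\ \text{ on }\{\sigma\le n\},\qquad H_n=b_n\ \text{ on }\{\sigma>n\}.
\end{equation}
By~\eqref{eq:b} we have $q_nb_n=q_{n+1}b_{n+1}+(q_n-q_{n+1})g(n+1)$, so this \emph{hugger} is a martingale in its own filtration. Its law at time $n$ is $H(q_0,\dots,q_n)$, and it first reaches $g$ at time $\sigma$.

Call $q$ \emph{allowed} at step $n$ if it belongs to the set in~\eqref{eq:greedy}. Suppose that $s_{n-1}>0$ and $H(s_0,\dots,s_{n-1})\in\cL_n$. For $n=0$ this is the assumption $m\in\cL_0$. Then $q=s_{n-1}$ is allowed. If $q$ is allowed, so is each $q'\in[q,s_{n-1}]$. Indeed, the law for $q'$ arises from the law for $q$ by merging the atom at $b_n$ with mass $q'-q$ from $g(n)$ at their common barycentre. This is a conditional expectation, so (i) applies. Finally, the laws for different $q>0$ can be coupled to be $L^1$-continuous in $q$. By (ii), $s_n$ itself is allowed if it is positive. In that case $H(s_0,\dots,s_n)\in\cL_n\subseteq\cL_{n+1}$, and the induction continues.

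If all $s_n>0$, the hugger with $q_n=s_n$ thus proves~(b). For the general claim take $q_n=s_n\vee\gamma$, and let $N$ be the first index, if any, with $s_N<\gamma$. We have just seen that $H_n\in\cL_n$ for $n<N$. At step $N$ the value $\gamma\in(s_N,s_{N-1}]$ is allowed, and for $n\ge N$ we have $H_n=H_N\in\cL_N\subseteq\cL_n$. \qed

\subsection{Proof of Upper Bound (Theorem~\ref{thm:main}(a)) by Comparison}\label{sec:ubd}
Call a random time $\sigma$ \emph{affordable} if for each $n$ there is an $X_n\in\cL_n$ with
\begin{equation}\label{eq:afford}
\ex(x-X_n)^+~\ge~x-m+\ex\bigl[(g(\sigma)-x)^+;\,\sigma\le n\bigr]\qquad\text{for all }x .
\end{equation}
We show that crossing times are affordable, and that no affordable time gets ahead of the greedy one. The first step adapts the standard argument for constant thresholds \citep{bd,hobson}.

\begin{lemma}\label{lem:afford}
Let $M$ be as in Theorem~\ref{thm:main}(a). Every stopping time $\sigma$ with $M_\sigma\ge g(\sigma)$ on $\{\sigma<\infty\}$ is affordable, with $X_n=M_n$.
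\end{lemma}
\begin{proof}
Optional stopping for the submartingale $(x-M_k)^+$, and then for $M$, gives
\begin{align*}
\ex(x-M_n)^+~&\ge~\ex(x-M_{\sigma\wedge n})^+
~=~x-\ex[M_{\sigma\wedge n}]+\ex(M_{\sigma\wedge n}-x)^+\\
&\ge~x-m+\ex\bigl[(g(\sigma)-x)^+;\,\sigma\le n\bigr].\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:compare}
If $\sigma$ is affordable, then $\pr\{\sigma>n\}\ge s_n$ for all $n$.
\end{lemma}
\begin{proof}
Let $q_k=\pr\{\sigma>k\}$, and suppose that $n$ is the first index with $q_n<s_n$. Put $r_k=s_k$ for $-1\le k<n$, and choose $r_n\in(q_n,s_n)$. Let $Y$ have law $H(r_0,\dots,r_n)$, with lowest atom $b_n$. We claim that $Y\succeq X_n$.

For $x<b_n$ we have $\ex(x-Y)^+=0$. For $x\ge b_n$, let $c(k)=(g(k)-x)^+$ and $c(-1)=0$. The increments $\Delta_k=c(k)-c(k-1)$ are non-negative. Moreover $q_{k-1}\ge r_{k-1}$ for $k\le n$, while $q_n<r_n$. Summing by parts twice,
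\begin{align*}
\ex[c(\sigma);\,\sigma\le n]~=~\sum_{k=0}^n\Delta_k\,(q_{k-1}-q_n)
~&\ge~\sum_{k=0}^n\Delta_k\,(r_{k-1}-r_n)\\
&=~\sum_{k=0}^nc(k)(r_{k-1}-r_k)~=~\ex(Y-x)^+ .
\end{align*}
As $Y$ has mean $m$, \eqref{eq:afford} yields $\ex(x-X_n)^+\ge x-m+\ex(Y-x)^+=\ex(x-Y)^+$. This proves the claim. Hence $Y\in\cL_n$, so $r_n$ is allowed at step $n$. This contradicts $r_n<s_n$.
\end{proof}

Theorem~\ref{thm:main}(a) follows by applying both lemmas to the first time at which $M_n\ge g(n)$.

The theorem also solves the problem for thresholds that are not monotonic. Fix a horizon $N$ and let $g_N(n)=\min_{n\le k\le N}g(k)$ for $n\le N$. This is non-decreasing, and reaching $g$ implies reaching $g_N$. Conversely, a hugger that has jumped to $g_N(n)$ stays there, and so meets $g$ by time $N$. The worst-case probability of reaching $g$ by time $N$ is therefore $1-s_N$, computed from $g_N$. (If $m\ge g_N(0)$ it is $1$, by the constant martingale.) The supremum over $N$ is the value for an infinite horizon.

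\section{A Continuous Bound and Examples}\label{sec:cont}
Now let $(\cL_t)_{t\ge0}$ be increasing floors indexed by real times, let $g$ be non-decreasing on $[0,\infty)$, and let $m<g(0)$ belong to $\cL_0$. For a mesh $h=2^{-j}$, let $(s^h_n)$ be the result of~\eqref{eq:greedy} for the floors $\cL_{(n+1)h}$ and the thresholds $g(nh)$. Put $s^h(t)=s^h_{\lfloor t/h\rfloor}$.

A \emph{clock} is a predictable non-decreasing process $(V_n)_{n\ge0}$ with $V_0=0$. For a clock, each $T_t=\sup\{n:V_n\le t\}$ is a stopping time.

\begin{theorem}\label{thm:cont}
As $h\downarrow0$, $s^h(t)$ increases to a limit $s(t)$ with the following properties.
\begin{enumerate}[(a)]
\item Let $(M_t)_{t\ge0}$ be a right-continuous supermartingale under the usual conditions, with $\ex[M_0]\le m$ and $M_t\in\cL_t$ for all $t$. Then
\[\pr\{\exists u\le t: M_u\ge g(u)\}~\le~1-s(t).\]
\item Let $V$ be a clock and $(M_n)_{n\ge0}$ a supermartingale with $\ex[M_0]\le m$ and $M_{n\wedge T_t}\in\cL_t$ for all $n$ and $t$. Then
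\[\pr\{\exists n: V_n\le t\text{ and }M_n\ge g(V_n)\}~\le~1-s(t).\]
\item Let $g$ be continuous and $\cL_t=\bigcap_{u>t}\cL_u$ for all $t$. For each $\gamma\in(0,1)$, some martingale as in (a) has crossing probability $1-(s(t)\vee\gamma)$ for every $t$. If $s$ is positive, one may take $\gamma=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma$ be the crossing index of the hugger for $s^{h/2}_n\vee\gamma$. It is affordable at mesh $h/2$ by Lemma~\ref{lem:afford}. Using~\eqref{eq:afford} at index $2n+1$ and the monotonicity of $g$, we see that $\lfloor\sigma/2\rfloor$ is affordable at mesh $h$. Lemma~\ref{lem:compare} gives $s^{h/2}_{2n+1}\vee\gamma\ge s^h_n$. Letting $\gamma\downarrow0$ shows $s^{h/2}(t)\ge s^h(t)$.

Next suppose that $\sigma\in[0,\infty]$ satisfies~\eqref{eq:afford} for all real $t$ in place of $n$. Using it at $t=(n+1)h$ shows that $\lfloor\sigma/h\rfloor$ is affordable at mesh $h$. Hence
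\[
\pr\{\sigma>t\}~\ge~\pr\{\lfloor\sigma/h\rfloor>\lfloor t/h\rfloor\}~\ge~s^h(t)~\to~s(t).
\]
For (a), take $\sigma=\inf\{u:M_u\ge g(u)\}$. Right-continuity of $M$ and monotonicity of $g$ give $M_\sigma\ge g(\sigma)$ when $\sigma<\infty$, so the proof of Lemma~\ref{lem:afford} applies. For (b), fix $N$, let $\nu$ be the first $n\le N$ with $M_n\ge g(V_n)$, and let $\sigma=V_\nu$. Both are infinite if there is no such $n$. Then $\{\sigma\le t\}=\{\nu\le N\wedge T_t\}$. The same proof, stopping at $\nu\wedge N\wedge T_t$, gives~\eqref{eq:afford} with $X_t=M_{N\wedge T_t}$. Now let $N\to\infty$.

For (c), note that $s$ is non-increasing, and lower semicontinuous as a supremum of such functions. So it is right-continuous. Take $U$ uniform on $(0,1)$, let $\sigma=\inf\{t:s(t)\vee\gamma\le U\}$, and define $\sigma^h$ likewise from $s^h$. Then $\pr\{\sigma>t\}=s(t)\vee\gamma>0$ and $\{\sigma^h\le t\}\downarrow\{\sigma\le t\}$, so $\sigma^h\uparrow\sigma$. Let $H_t$ equal $g(\sigma)$ on $\{\sigma\le t\}$, and elsewhere the constant that makes $\ex[H_t]=m$. As with~\eqref{eq:hugger}, this is a martingale that first reaches $g$ at $\sigma$, and it is right-continuous.

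For small $h$, the variable $H^h_t$ built in the same way from $\sigma^h$ lies in $\cL_{t+h}$ by Section~\ref{sec:tight}. Continuity of $g$ and bounded convergence give $H^h_t\to H_t$ in $L^1$. By (ii), $H_t\in\cL_u$ for all $u>t$, and so $H_t\in\cL_t$.
\end{proof}

We turn to floors for which the answer is explicit.

\begin{example}[Expected shortfall]\label{ex:short}
Let $f$ and $\varepsilon\ge0$ be non-decreasing, with $-f(0)<g(0)$ and $-f(0)-\varepsilon(0)\le m<g(0)$. Consider the floors
\[
\ex\,(M_n+f(n))^-~\le~\varepsilon(n).
\]
Only the lowest atom of a hugger can lie below $-f(n)$. So $q$ is allowed exactly when $qb_n\ge-qf(n)-\varepsilon(n)$. By~\eqref{eq:b} and induction, this holds with equality at $q=s_n$ as long as $s_n>0$, and
\[
s_0=\frac{(g(0)-m-\varepsilon(0))^+}{g(0)+f(0)},\quad
s_n=\frac{\bigl(s_{n-1}(g(n)+f(n-1))-\varepsilon(n)+\varepsilon(n-1)\bigr)^+}{g(n)+f(n)} .
\]
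With $\Pi_n=\prod_{k=1}^n\frac{g(k)+f(k-1)}{g(k)+f(k)}$, the solution is
\begin{equation}\label{eq:short}
s_n~=~\Pi_n\left(\frac{g(0)-m-\varepsilon(0)}{g(0)+f(0)}-\sum_{k=1}^n\frac{\varepsilon(k)-\varepsilon(k-1)}{(g(k)+f(k))\,\Pi_k}\right)^{\!+}.
\end{equation}
For $\varepsilon=0$ this is Theorem~\ref{thm:kpl}. For $f=0$ it is the bound of \citet{chow} for the positive part of a martingale. For constant $\varepsilon$, the exact price of the shortfall is to replace $m$ by $m+\varepsilon$ in~\eqref{eq:kpl}. It is paid once, although the shortfall is permitted at every time.

If $f$ and $\varepsilon$ are continuous on $[0,\infty)$, the jumps of $g$ are null for $\mathrm df$ and $\mathrm d\varepsilon$. Letting $h\downarrow0$ in~\eqref{eq:short}, dominated convergence gives
\begin{equation}\label{eq:shortc}
s(t)~=~e^{-\Lambda(t)}\left(\frac{g(0)-m-\varepsilon(0)}{g(0)+f(0)}-\int_0^t\frac{e^{\Lambda}\dif\varepsilon}{g+f}\right)^{\!+},
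\quad \Lambda(t)=\int_0^t\frac{\mathrm df}{g+f}.
\end{equation}
\end{example}

\begin{example}[Predictable debt]
Let $L$ be a clock, $M_n\ge-L_n$ and $M_0=1<g(0)$. Then $M_{n\wedge T_t}\ge-t$. Theorem~\ref{thm:cont}(b) and~\eqref{eq:shortc} with $f(t)=t$ and $\varepsilon=0$ give
\[
\pr\{\exists n:M_n\ge g(L_n)\}~\le~1-\frac{g(0)-1}{g(0)}\exp\left(-\int_0^\infty\frac{\mathrm dt}{g(t)+t}\right).
\]
This is the inequality of \citet[Theorem~3.1]{wkr}, written for net wealth.
\end{example}

\begin{example}[Constant threshold]
Let $g=C$ and $\cL_n=\{X:X\succeq Y\}$ with $\ex[Y]=m$. Then $q$ is allowed exactly when $(1-q)(C-x)\le\ex(Y-x)^+$ for all $x<C$. Hence $1-s_n=\inf_{x<C}\ex(Y-x)^+/(C-x)$, the bound of \citet{bd}.
\end{example}

Finally we make the curve in Theorem~\ref{thm:kpl} random. The hypothesis $M_n\ge-F_n$ is stronger than $M_n\succeq-F_n$, but it turns out to have the same worst case. The proof is in \ref{app:random}.

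\begin{corollary}[Random lower bounds]\label{cor:random}
Let $f_0\le f_1\le\cdots$ be non-increasing integrable functions on $(0,1)$ with $f_0>-g(0)$ and $-\int_0^1f_0\le m<g(0)$. Let $M$ be a supermartingale with $\ex[M_0]\le m$ and $M_n\ge-F_n$, where $F_n$ has the law of $f_n(U)$ for $U$ uniform. The $F_n$ need not be adapted. Then~\eqref{eq:result} holds with the numbers $s_n\in(0,1]$ determined by
\begin{equation}\label{eq:random}
\begin{split}
\int_0^{s_0}\bigl(g(0)+f_0(u)\bigr)\dif u&=g(0)-m,\\
\int_0^{s_n}\bigl(g(n)+f_n(u)\bigr)\dif u&=\int_0^{s_{n-1}}\bigl(g(n)+f_{n-1}(u)\bigr)\dif u .
\end{split}
\end{equation}
Equality holds for all $n$ for some martingale $M$ and adapted $F_n$ with these properties.
\end{corollary}

\section{Laws of the Iterated Logarithm (LIL)}
Let $X_1,X_2,\dots$ be adapted with $\ex[e^{\eta X_i}\mid\cF_{i-1}]\le e^{\eta^2v_i/2}$ for all real $\eta$, where $v_i\ge0$ is predictable. Put $S_n=\sum_{i\le n}X_i$ and $V_n=\sum_{i\le n}v_i$. The one-sided, self-normalised version of the mixture of \citet{kpl} is
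\begin{equation}\label{eq:mix}
M_n=\frac1{\sqrt{2\pi}}\int_0^\infty\bigl(e^{\eta S_n-\eta^2V_n/2}-1\bigr)e^{-\eta^2/2}\frac{\mathrm d\eta}{\eta}
=J\Bigl(\frac{S_n}{\sqrt{1+V_n}}\Bigr)-f(V_n).
\end{equation}
Here $J(x)=\int_0^xe^{z^2/2}\Phi(z)\dif z$ and $f(t)=\ln(1+t)/\sqrt{8\pi}$, and we write $\Phi$ and $\phi$ for the standard normal distribution function and density. Since $J(x)\to-\infty$ as $x\to-\infty$, Theorem~\ref{thm:kpl} does not apply. But the expected shortfall below $-f$ is at most $1/4$, and that is all Example~\ref{ex:short} needs. The details are in \ref{app:lil}.

\begin{corollary}\label{cor:lil}
If $u-f$ is non-decreasing on $[0,\infty)$ and $u(0)\ge1/4$, then
\begin{equation}\label{eq:implicit}
\pr\Bigl\{\exists n: J\Bigl(\frac{S_n}{\sqrt{1+V_n}}\Bigr)\ge u(V_n)\Bigr\}
\le1-\Bigl(1-\frac1{4u(0)}\Bigr)\exp\Bigl(-\int_0^\infty\frac{\mathrm df}{u}\Bigr).
\end{equation}
In particular, let $\delta\in(0,1)$ and $u_n=(f(V_n)+e)\ln^2(f(V_n)+e)/(0.9\,\delta)$. With probability at least $1-\delta$,
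\[
\forall n:\quad\frac{S_n}{\sqrt{1+V_n}}~<~\sqrt{2\ln\Bigl(1+2u_n\sqrt{\ln(1+u_n)}\Bigr)} .
\]
\end{corollary}
For fixed $\delta$, the square of the right-hand side is $2\ln\ln V_n+5\ln\ln\ln V_n+O(1)$ as $V_n\to\infty$.

Floors also let us dispense with assumptions on the increments. Let $Z$ be standard normal, and consider the mean-zero martingales with $M_n\succeq\sqrt n\,Z$ for all $n$. They include every martingale with the marginals of a Gaussian random walk. In \ref{app:gauss} we evaluate their worst case asymptotically.

\begin{theorem}\label{thm:gauss}
Let $a$ be positive, non-decreasing and differentiable on $[1,\infty)$, with $a(t)\to\infty$ and $t\,a(t)a'(t)\to0$. Suppose that $R_N=\sum_{n\ge N}a(n)\phi(a(n))/n$ is finite. Then, with the supremum over the martingales just described,
\[
\sup_M\pr\{\exists n\ge N: M_n\ge a(n)\sqrt n\}~=~\Bigl(\frac{e^2}4+o(1)\Bigr)R_N\qquad(N\to\infty).
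\]
\end{theorem}
This covers $a(t)^2=2\ln\ln t+c\ln\ln\ln t$ (for large $t$) with any $c>3$. For such boundaries the constant for Brownian motion is $1/2$ \citep{strassen}. Knowing only the Gaussian bound on the marginals thus costs the factor $e^2/2\approx3.69$.

\section{Discussion}
We have found the worst-case crossing probability under lower bounds that hold only in distribution. We close with three questions about the result.

\paragraph{Does the extension reduce to classic Ville?}
Theorem~\ref{thm:kpl} does: its proof applies Ville's inequality to a fixed function of $n$ and $M_n$. This is impossible here, already in Example~\ref{ex:short} with constant $\varepsilon>0$ and $m\ge-f(0)$. Suppose that $K_n(M_0,\dots,M_n)\ge0$ is a supermartingale for every admissible $M$, and that $K_n\ge1$ whenever $M_n\ge g(n)$. Fix $x<g(0)$ and $\gamma\in(0,1)$. On an event in $\cF_0$ of small probability, let $M$ start at $x$ and make one fair bet that reaches $g(1)$ with probability $1-\gamma$. Off that event let it be the constant that makes the mean $m$. If the event is rare enough, the shortfall is at most $\varepsilon$. So $K_0(x)\ge1-\gamma$. Hence $K_0\ge1$ everywhere, and Ville's inequality for $K$ says nothing.

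\paragraph{What is new in the one-sided LIL?}
Bounds of this order are known from proper mixtures and from stitching \citep{rs,howard}. Corollary~\ref{cor:lil} shows that the improper mixture delivers one too, and keeps its separation into a function of the normalised sum and a function of time. For martingales, applying the inequality of \citet{chow} to $(M_n+f(n))^+$ gives a weaker form of~\eqref{eq:short}, with a sum in place of the product. The two agree to first order at small probabilities.

\paragraph{Which constraints remain?}
Greed is optimal because an early crossing is cheaper than a late one, whichever later floor is used to measure the cost. Our argument needs each constraint to concern a single time. It does not determine the worst case under a shortfall budget shared between times, or when the $F_n$ of Corollary~\ref{cor:random} must increase along every path. In the latter case our bound is valid, but we do not claim that it is tight.

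\appendix

\section{Proof of Corollary~\ref{cor:random}}\label{app:random}
The integrands in~\eqref{eq:random} are positive, $\int_0^1(g(0)+f_0)\ge g(0)-m>0$, and $f_n\ge f_{n-1}$. So the equations have unique solutions, which we call $1\ge r_0\ge r_1\ge\dots>0$ for now. Put $r_{-1}=1$. Summing the equations gives
\begin{equation}\label{eq:tele}
\sum_{k=0}^n(r_{k-1}-r_k)g(k)-\int_0^{r_n}f_n~=~m .
\end{equation}

\paragraph{A martingale that hugs a random floor}
We construct uniform variables $U_n$ and set $F_n=f_n(U_n)$. A path is \emph{alive} at time $n$ if $U_n<r_n$, and then $M_n=-F_n$. Draw $U_0$ uniformly, and put $M_0=g(0)$ if the path is not alive. By~\eqref{eq:tele}, $\ex[M_0]=m$.

For the step to time $n$, let $A(u)=\int_0^u(g(n)+f_{n-1})$ and $B(v)=\int_0^v(g(n)+f_n)$. The map $v(u)=B^{-1}(A(u))$ is an increasing bijection from $(0,r_{n-1})$ to $(0,r_n)$. As $B\ge A$, we have $v(u)\le u$. Hence $f_n(v(u))\ge f_n(u)\ge f_{n-1}(u)$, and
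\[
\rho(u)~=~\frac{g(n)+f_{n-1}(u)}{g(n)+f_n(v(u))}~\in~(0,1].
\]
A live path with $U_{n-1}=u$ moves to $U_n=v(u)$ with probability $\rho(u)$. Otherwise it dies: $M$ jumps to $g(n)$ and stays there forever. On all dead paths, $U_n$ is drawn afresh uniformly from $(r_n,1)$.

The choice of $\rho$ preserves the conditional mean of $g(n)-M$, so $M$ is a martingale. The map $v$ carries the measure $\mathrm dA$ to $\mathrm dB$. Thus for bounded measurable $\psi$,
\[
\int_0^{r_{n-1}}\psi(v(u))\rho(u)\dif u
=\int_0^{r_{n-1}}\frac{\psi(v(u))\dif A(u)}{g(n)+f_n(v(u))}
=\int_0^{r_n}\psi(v)\dif v .
\]
By induction, $U_n$ is uniform and the path is alive with probability $r_n$. Dead paths have $M_n\ge g(0)>-F_n$, and live paths have $M_n<g(0)$. So $M_n\ge-F_n$, and $M$ has reached $g$ by time $n$ with probability $1-r_n$.

\paragraph{The upper bound}
The hypothesis implies $M_n\in\cL_n=\{X:X\succeq-F_n\}$. It remains to show that~\eqref{eq:greedy} gives $s_n=r_n$ for these floors. The construction above and Theorem~\ref{thm:main}(a) give $s_n\le r_n$. Assume $s_k=r_k$ for $k<n$, and suppose that some $q<r_n$ is allowed at step $n$. Dominance at $x=-f_n(q)$ gives
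\[
q(x-b_n)~\le~\ex(x+F_n)^+~=~qx+\int_0^qf_n ,
\]
so $qb_n+\int_0^qf_n\ge0$. But subtracting~\eqref{eq:tele} from~\eqref{eq:b} shows
\[
qb_n+\int_0^qf_n~=~-\int_q^{r_n}(g(n)+f_n)~<~0 .
\]
This contradiction gives $s_n=r_n$. \qed

\section{Proof of Corollary~\ref{cor:lil}}\label{app:lil}
We first verify~\eqref{eq:mix}. We have
\[
J(x)~=~\frac1{\sqrt{2\pi}}\int_0^\infty(e^{\eta x}-1)e^{-\eta^2/2}\frac{\mathrm d\eta}\eta ,
\]
because both sides vanish at $0$ and have the same derivative. Split the integrand of~\eqref{eq:mix} as
\[
(e^{\eta S_n}-1)e^{-\eta^2(1+V_n)/2}+\bigl(e^{-\eta^2(1+V_n)/2}-e^{-\eta^2/2}\bigr).
\]
After rescaling $\eta$, the first term contributes $J(S_n/\sqrt{1+V_n})$. The second is a Frullani integral in $\eta^2$ and contributes $-f(V_n)$. Also, $e^{\eta x}-1\ge\eta x$ shows that $J(x)\ge x/2$.

By stopping at $T_K$ and letting $K\to\infty$, we may assume $V_n\le K$. The sub-Gaussian condition implies $\ex[X_i\mid\cF_{i-1}]=0$ and $\ex[X_i^2\mid\cF_{i-1}]\le v_i$. Each $E_n=e^{\eta S_n-\eta^2V_n/2}$ is a supermartingale with $E_0=1$. So for $\eta>0$,
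\[
\ex|E_n-1|~\le~2\,\ex(1-E_n)^+~\le~2\eta\,\ex|S_n|+\eta^2K .
\]
By Fubini's theorem, $M$ is an integrable supermartingale with $M_0=0$.

Fix $n$ and $t$, and let $Y=S_{n\wedge T_t}/\sqrt{1+t}$. Since $V_{n\wedge T_t}\le t$, we have $\ex[Y]=0$ and $\ex[Y^2]\le1$. The integral in~\eqref{eq:mix} decreases in $V_n$, so $M_{n\wedge T_t}\ge J(Y)-f(t)\ge Y/2-f(t)$. Therefore
\[
\ex\,(M_{n\wedge T_t}+f(t))^-~\le~\tfrac12\ex[Y^-]~=~\tfrac14\ex|Y|~\le~\tfrac14 .
\]
Theorem~\ref{thm:cont}(b) and~\eqref{eq:shortc}, with $m=0$, $\varepsilon=1/4$, $g=u-f$ and $t\to\infty$, now give~\eqref{eq:implicit}.

For the explicit bound we use the threshold shape of \citet{kpl}, namely $u=(f+e)\ln^2(f+e)/d$, with $d=0.9\,\delta$. Its derivative with respect to $f$ is at least $3/d>1$, so $u-f$ increases. Moreover $u(0)=e/d$ and $\int_0^\infty\mathrm df/u=d$. The right-hand side of~\eqref{eq:implicit} is thus at most $d/(4e)+d\le\delta$.

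It remains to invert $J$. For $x>0$, the standard bound $1-\Phi(x)\le e^{-x^2/2}/2$ gives
\[
J'(x)~\ge~e^{x^2/2}-\frac12~\ge~e^{x^2/2}-\frac{e^{x^2/2}-1}{x^2}~=~\frac{\mathrm d}{\mathrm dx}\,\frac{e^{x^2/2}-1}x .
\]
Hence $J(x)\ge(e^{x^2/2}-1)/x$. Given $w>0$, put $y=2\sqrt{\ln(1+w)}$ and $x=\sqrt{2\ln(1+wy)}$. Since $y\le2\sqrt w\le2+w$, we have $1+wy\le(1+w)^2$, that is, $x\le y$. Thus $J(x)\ge wy/x\ge w$. As $J$ is increasing, $J(z)<w$ implies $z<x$. Take $w=u_n$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
Write $a_n=a(n)$, $g(n)=a_n\sqrt n$ and $\rho_n=a_n\phi(a_n)/n$. The condition $t\,a(t)a'(t)\to0$ implies that $a_k^2-a_n^2\to0$ as $n\to\infty$, uniformly for $k/n$ in a compact subset of $(0,\infty)$. It also implies $a_n^2=o(\ln n)$ and $g'(t)\sim a(t)/(2\sqrt t)$.

Let $C_n(x)=\ex(\sqrt nZ-x)^+$ and $x_n(y)=g(n)-y\sqrt n/a_n$. Since $\ex(Z-z)^+\sim\phi(z)/z^2$ as $z\to\infty$, we have, uniformly in $0\le y\le a_n^2/2$,
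\begin{equation}\label{eq:call}
C_n(x_n(y))~\sim~\frac{\sqrt n\,\phi(a_n)}{a_n^2\,(1-y/a_n^2)^2}\;e^{y-y^2/(2a_n^2)} .
\end{equation}
The supremum in the theorem is governed by the constraints
\begin{equation}\label{eq:D}
D_n(x):=\sum_{k=N}^np_k\,(g(k)-x)^+~\le~C_n(x)\qquad(n\ge N,\ x\in\mathbb R).
\end{equation}
Indeed, $\ex(x-\sqrt nZ)^+=x+C_n(x)$. By the inequality in Lemma~\ref{lem:afford}, the law $(p_k)$ of the first crossing time $\ge N$ satisfies~\eqref{eq:D}. Conversely, let $p_k\ge0$ satisfy~\eqref{eq:D} with $\sum_kp_k<1$. The mean-zero hugger with $\pr\{\sigma=k\}=p_k$ is $0$ before time $N$. For $n\ge N$, $\ex(x-H_n)^+$ equals $x+D_n(x)$ if $x\ge b_n$, and $0$ otherwise. So $H_n\succeq\sqrt nZ$, and $H$ crosses with probability $\sum_kp_k$.

\paragraph{Lower bound}
Fix $\theta\in(0,1)$ and let $p_k=\theta e^2\rho_k/4$. For large $N$ we have $\sum_{k\ge N}p_k\le1/2$. We check that~\eqref{eq:D} also holds for large $N$. It is trivial for $x\ge g(n)$.

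Let $g(n)/2\le x<g(n)$, so that $x=x_n(y)$ with $0<y\le a_n^2/2$. Only indices with $k>n(1-y/a_n^2)^2\ge n/4$ contribute to $D_n(x)$. For these, $\rho_k\le(1+o(1))\rho_n(1-y/a_n^2)^{-2}$. Also $g(n)-g(n-j)\ge ja_n/(2\sqrt n)$, and
\[
\sum_{j\ge0}\Bigl(\frac{y\sqrt n}{a_n}-\frac{ja_n}{2\sqrt n}\Bigr)^+~\le~\frac{n^{3/2}}{a_n^3}\Bigl(y^2+\frac{ya_n^2}n\Bigr).
\]
Together with~\eqref{eq:call}, this gives, uniformly in $y$,
\[
\frac{D_n(x)}{C_n(x)}~\le~(1+o(1))\,\theta\,\frac{e^2}4\Bigl(y^2+\frac{ya_n^2}n\Bigr)e^{-y+y^2/(2a_n^2)} .
\]
The exponent is at most $-3y/4$ and tends to $-y$ locally uniformly. Since $\max_{y\ge0}y^2e^{-y}=4/e^2$, the supremum of the right-hand side tends to $\theta<1$.

Let $0\le x<g(n)/2$. Karamata's theorem states that $\sum_{k\le n}\ell(k)/\sqrt k\sim2\sqrt n\,\ell(n)$ for slowly varying $\ell$. Applied to $\ell=a^2\phi(a)$, it gives
\[
D_n(x)~\le~D_n(0)~=~O\bigl(\sqrt n\,a_n^2\phi(a_n)\bigr)~=~o\bigl(C_n(g(n)/2)\bigr),
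\]
while $C_n(x)\ge C_n(g(n)/2)$. Finally, for $x<0$,
\[
D_n(x)~\le~D_n(0)+|x|/2~\le~C_n(0)+|x|/2~\le~C_n(x),
\]
because $C_n$ is convex with slope $-1/2$ at $0$. So for large $N$ the supremum is at least $\theta e^2R_N/4$.

\paragraph{Upper bound}
Let $(p_k)$ satisfy~\eqref{eq:D}. Take $x=x_n(2)$, multiply by $w_n=a_n^3/(4n^{3/2})$ and sum over $n\ge N$. By~\eqref{eq:call}, $w_nC_n(x_n(2))\sim e^2\rho_n/4$, so
\[
\sum_{k\ge N}p_kW_k~\le~(1+o(1))\frac{e^2}4R_N,\qquad W_k=\sum_{n\ge k}w_n\bigl(g(k)-x_n(2)\bigr)^+ .
\]
Let $L_k=4k/a_k^2$, so that $L_k\to\infty$ and $L_k=o(k)$. Uniformly for $n=k+j$ with $0\le j\le L_k$, we have $w_n\sim w_k$ and
\[
g(k)-x_n(2)~=~\frac{2\sqrt k}{a_k}\Bigl(1-\frac j{L_k}+o(1)\Bigr).
\]
Summing over these $j$ gives $W_k\ge(1-o(1))\,w_kL_k\sqrt k/a_k=1-o(1)$. Therefore $\sum_{k\ge N}p_k\le(1+o(1))e^2R_N/4$, uniformly over all $(p_k)$ satisfying~\eqref{eq:D}. \qed

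\end{document}
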